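\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\G}{\mathcal{G}}

\title{A short convergence proof for distributed accelerated proximal gradient methods with fixed point constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives one short proof of Gebrie's two convergence theorems for incremental and parallel inertial proximal gradient methods. These methods minimize a sum of smooth and nonsmooth convex functions over the common fixed points of $M$ firmly nonexpansive mappings in a Hilbert space. Up to a negligible error, two consecutive outputs of an agent are values of the same contraction. A single inequality at the proximal points then yields feasibility and optimality together. Optimality of all weak cluster points, and weak convergence for a strictly convex objective, are proved under the original hypotheses. The remaining assertion concerns the objective values at the iterates. It is proved under a bound on subgradients which the original argument also needs and which is automatic in finite dimension. An example in $\ell^2$ shows that the assertion is false if this bound is omitted.
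\end{abstract}

\section{Introduction}

Distributed methods are used when the data of an optimization problem are divided among several agents, as in resource allocation or in learning over a network. Each agent works with its own cost and its own constraint, and passes only its current estimate to the others. The problem considered here is
\begin{equation}\label{problem}
\text{minimize } \psi(x)=\sum_{i=1}^{M}\G_i(x)
\quad\text{subject to } x\in S=\bigcap_{i=1}^{M}\Fix T_i ,
\end{equation}
posed in a real Hilbert space $H$. Agent $i\in I=\{1,\dots,M\}$ holds a firmly nonexpansive mapping $T_i$ and a cost $\G_i=f_i+h_i$, where $f_i$ and $h_i$ are convex and $h_i$ is smooth.

Iiduka studied distributed methods for \eqref{problem} with smooth costs in \cite{I13}. For nonsmooth costs he combined incremental proximal steps with Halpern's iteration \cite{Halpern} in \cite{I16}. Gebrie \cite{G} allowed composite costs, added an inertial term of the kind introduced by Polyak \cite{Polyak}, and proposed an incremental and a parallel algorithm. For the iterates $x_n$ of each algorithm, his main results \cite[Theorems 6 and 7]{G} assert that
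\begin{description}
\item[(a).] $\limsup_{n}\psi(x_n)\le\psi(\bar x)$ for every $\bar x\in S$;
\item[(b).] every weak sequential cluster point solves \eqref{problem};
\item[(c).] the iterates converge weakly to the solution when $\psi$ is strictly convex.
\end{description}
The only proof of these theorems that we know is the one in \cite{G}. It uses six lemmas and follows the pattern of \cite[Section 3.1]{I16}, which is the closest earlier work.

We keep one idea from those proofs: first show that $\|x_{n+1}-x_n\|$ is small compared with the step size $\lambda_n$ \cite[Lemma 3.2(i)]{I16}. Three changes shorten the argument.
\begin{description}
\item[(i).] Steps $n-1$ and $n$ of an agent are both written with the step size $\lambda_n$, which is the device behind the classical resolvent identity. Inertia, the memory in the search direction and the change of step size then form one error term in one formula, \eqref{key}. This replaces the auxiliary proximal points and the monotonicity computations of \cite{G,I16}.
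\item[(ii).] Each cost $\G_i$ is evaluated at the proximal point of agent $i$, using the standard proximal gradient inequality (compare \cite[Lemma 2.3]{BT}). One inequality, \eqref{main}, then gives both feasibility and optimality. Parts (b) and (c) need no comparison of function values at different iterates and no bound on subgradients.
\item[(iii).] The estimates relate only the input and the output of one agent. They can be chained or averaged, so the parallel method needs no separate analysis.
\end{description}

Assertion (a) needs a correction. Its proof in \cite{G}, like that of \cite[Lemma 3.3(i)]{I16}, bounds $f_i(x_n)-f_i(y_n^{(i)})$ by a constant multiple of $\|x_n-y_n^{(i)}\|$, where $y_n^{(i)}$ is the proximal point. The reason given is that $\partial f_i$ is locally bounded. In infinite dimension this does not make $\partial f_i$ bounded along a bounded sequence, and we show that (a), as literally stated, is false there. We prove (a) with the required bound made explicit, and we prove its analogue at the proximal points with no extra hypothesis. Parts (b) and (c), which \cite{G} deduces from (a), are proved exactly as stated.

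Section~\ref{sec2} lists the standard facts that we use. Section~\ref{sec3} states the two algorithms and proves the convergence theorem. Section~\ref{sec4} contains the counterexample, which is independent of the convergence proof. The two lemmas of Section~\ref{sec3} are proved in the appendix.

\section{Required facts from convex analysis}\label{sec2}

We write $\rightharpoonup$ for weak convergence. For positive numbers $t_n$, the symbol $o(t_n)$ denotes a sequence of numbers or vectors whose quotient by $t_n$ tends to $0$ in norm.

\begin{definition}
A mapping $T:H\to H$ is \emph{nonexpansive} if it is $1$-Lipschitz. It is \emph{firmly nonexpansive} if, for all $x,y\in H$,
\[
\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2 ,
\]
or equivalently $\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0$.
\end{definition}

For a continuous convex $f:H\to\mathbb R$ and $\lambda>0$, the subdifferential of $f$ is denoted by $\partial f$, and $\prox_{\lambda f}(x)$ is the unique minimizer of $f+\frac1{2\lambda}\|\cdot-x\|^2$.

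\begin{proposition}[see \cite{BC}]\label{Pf}
Let $f:H\to\mathbb R$ be continuous and convex, and let $\lambda>0$.
\begin{description}
\item[(a).] $\partial f(x)\ne\emptyset$ for all $x$. Hence $f$ is weakly lower semicontinuous and bounded below on bounded sets.
\item[(b).] $\prox_{\lambda f}$ is nonexpansive, and $y=\prox_{\lambda f}(y+\lambda g)$ if and only if $g\in\partial f(y)$.
\end{description}
\end{proposition}

\begin{proposition}[see \cite{BC}]\label{Ph}
Let $h:H\to\mathbb R$ be convex with a $(1/L)$-Lipschitz gradient.
\begin{description}
\item[(a).] The mapping $v\mapsto v-\lambda\nabla h(v)$ is nonexpansive for $0\le\lambda\le2L$.
\item[(b).] $h(y)\le h(v)+\langle\nabla h(v),y-v\rangle+\frac1{2L}\|y-v\|^2$ for all $v,y\in H$.
\end{description}
\end{proposition}

The next two facts are a special case of Browder's demiclosedness principle (see \cite{BC}) and a well-known lemma on real sequences (see \cite{Xu}).

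\begin{proposition}\label{PT}
If $T$ is firmly nonexpansive, $y_n\rightharpoonup p$ and $y_n-Ty_n\to0$, then $Tp=p$.
\end{proposition}
\begin{proof}
We have $0\le\langle Ty_n-Tp,(y_n-Ty_n)-(p-Tp)\rangle\to-\|p-Tp\|^2$.
\end{proof}

\begin{proposition}\label{Pc}
If $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $0\le c_n\le(1-\alpha_n)c_{n-1}+o(\alpha_n)$, then $c_n\to0$.
\end{proposition}
\begin{proof}
Given $\varepsilon>0$, there is $m$ with $c_n-\varepsilon\le(1-\alpha_n)(c_{n-1}-\varepsilon)$ for all $n>m$. Thus $c_n-\varepsilon\le(c_m-\varepsilon)\prod_{j=m+1}^n(1-\alpha_j)\to0$.
\end{proof}

\section{The methods and their convergence}\label{sec3}

The hypotheses are those of \cite{G}, without the informal requirement that the proximal mappings be easy to compute.

\begin{assumption}\label{A1}
For every $i\in I$:
\begin{description}
\item[(A1)] $f_i:H\to\mathbb R$ is continuous and convex;
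\item[(A2)] $h_i:H\to\mathbb R$ is convex and has a $(1/L_i)$-Lipschitz Fr\'echet gradient;
\item[(A3)] $T_i:H\to H$ is firmly nonexpansive;
\item[(A4)] the feasible set $S$ and the solution set $\Omega$ of \eqref{problem} are nonempty.
\end{description}
\end{assumption}

\begin{condition}\label{C}
The parameters $\theta_n\in[0,1)$, $\lambda_n\in(0,2\min_iL_i]$ and $\alpha_n,\beta_n\in(0,1]$ are nonincreasing, tend to $0$, and satisfy
\begin{align*}
&\textbf{(C1)}\ \ \sum_n\alpha_n=\infty;
&&\textbf{(C2)}\ \ \frac1{\alpha_{n+1}}\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|\to0;\\
&\textbf{(C3)}\ \ \frac1{\lambda_{n+1}}\Big|1-\frac{\alpha_n}{\alpha_{n+1}}\Big|\to0;
&&\textbf{(C4)}\ \ \frac{\alpha_n}{\lambda_n}\to0;\\
&\textbf{(C5)}\ \ \frac{\theta_n}{\alpha_{n+1}\lambda_{n+1}}\to0;
&&\textbf{(C6)}\ \ \sup_n\frac{\lambda_n}{\lambda_{n+1}}<\infty;\\
&\textbf{(C7)}\ \ \frac{\beta_n}{\alpha_{n+1}}\to0.
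\end{align*}
\end{condition}

We shall not use (C6). Conditions (C2), (C3), (C5) and (C7) say, in this order, that
\begin{equation}\label{scale}
1-\frac{\lambda_n}{\lambda_{n-1}},\qquad \alpha_{n-1}-\alpha_n,\qquad \theta_{n-1},\qquad \lambda_n\beta_{n-1}
\qquad\text{are all } o(\alpha_n\lambda_n).
\end{equation}

\subsection{The Incremental and Parallel Type Algorithms}

Fix arbitrary points $x_1$ and $u^{(i)},v_0^{(i)},d_1^{(i)}$ $(i\in I)$ in $H$. This covers the initializations in \cite{G}. At iteration $n\ge1$, agent $i$ turns an input $v_n^{(i)}$ into an output $w_n^{(i+1)}$ by computing
\begin{equation}\label{step}
\begin{aligned}
z_n^{(i)}&=v_n^{(i)}+\theta_n(v_n^{(i)}-v_{n-1}^{(i)}),&
d_{n+1}^{(i)}&=-\nabla h_i(z_n^{(i)})+\beta_nd_n^{(i)},\\
y_n^{(i)}&=\prox_{\lambda_nf_i}(z_n^{(i)}+\lambda_nd_{n+1}^{(i)}),\qquad&
w_n^{(i+1)}&=\alpha_nu^{(i)}+(1-\alpha_n)T_iy_n^{(i)}.
\end{aligned}
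\end{equation}
Put $w_n^{(1)}=x_n$. The two algorithms of \cite{G} differ only in how the agents are connected.

\begin{alg}[Incremental type]\label{alg1}
Perform \eqref{step} for $i=1,\dots,M$ in turn with $v_n^{(i)}=w_n^{(i)}$, and set $x_{n+1}=w_n^{(M+1)}$.
\end{alg}

\begin{alg}[Parallel type]\label{alg2}
Perform \eqref{step} for all $i\in I$ with $v_n^{(i)}=x_n$, and set $x_{n+1}=\frac1M\sum_{i=1}^Mw_n^{(i+1)}$.
\end{alg}

Both theorems in \cite{G} also assume the following.

\begin{assumption}\label{A2}
For each $i\in I$, $\sup_n\|y_n^{(i)}\|<\infty$.
\end{assumption}

\subsection{Convergence of Both Algorithms}\label{sub2}

In this subsection Assumptions~\ref{A1} and~\ref{A2} and Condition~\ref{C} are in force, and the sequences come from either algorithm.

\begin{lemma}\label{L1}
The sequence $\{x_n\}$ and all the sequences in \eqref{step} are bounded.
\end{lemma}

\begin{lemma}\label{L2}
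Let $i\in I$ and $\bar x\in S$, and put $R_n^{(i)}=\frac12\|v_n^{(i)}-y_n^{(i)}\|^2+\|y_n^{(i)}-T_iy_n^{(i)}\|^2$. Then
\begin{description}
\item[(a).] $\|w_n^{(i+1)}-w_{n-1}^{(i+1)}\|\le(1-\alpha_n)\|v_n^{(i)}-v_{n-1}^{(i)}\|+o(\alpha_n\lambda_n)$;
\item[(b).] $R_n^{(i)}+2\lambda_n\big(\G_i(y_n^{(i)})-\G_i(\bar x)\big)\le\|v_n^{(i)}-\bar x\|^2-\|w_n^{(i+1)}-\bar x\|^2+o(\lambda_n)$.
\end{description}
\end{lemma}

The subgradient bound mentioned in the introduction is the following:
\begin{equation}\label{B}
\text{for each $i\in I$ there is a bounded sequence } r_n^{(i)}\in\partial f_i(x_n).\tag{B}
\end{equation}
Every $r\in\partial f_i(x)$ satisfies $\|r\|\le\sup_{\|e\|\le1}f_i(x+e)-f_i(x)$. So \eqref{B} holds whenever the $f_i$ are bounded on bounded sets, and in particular whenever $\dim H<\infty$. It is used only in the second sentence of part (a) below.

\begin{theorem}\label{T}
For Algorithm~\ref{alg1} and for Algorithm~\ref{alg2}, the following statements hold, where $\Psi_n=\sum_{i=1}^M\G_i(y_n^{(i)})$.
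\begin{description}
\item[(a).] $\limsup_n\Psi_n\le\psi(\bar x)$ for every $\bar x\in S$. If \eqref{B} holds, then also $\limsup_n\psi(x_n)\le\psi(\bar x)$.
\item[(b).] All weak sequential cluster points of $\{x_n\}$ and of $\{w_n^{(i)}\}$ $(i\in I)$ lie in $\Omega$.
\item[(c).] When $\psi$ is strictly convex, these sequences converge weakly to the unique point of $\Omega$.
\end{description}
\end{theorem}

\begin{proof}
Chain the $M$ inequalities of Lemma~\ref{L2}(a) in the case of Algorithm~\ref{alg1}, and average them in the case of Algorithm~\ref{alg2}. Either way,
\[
\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+o(\alpha_n\lambda_n).
\]
Divide by $\lambda_n$ and put $c_n=\|x_{n+1}-x_n\|/\lambda_n$. Since $\{x_n\}$ is bounded and $1/\lambda_n=1/\lambda_{n-1}+o(\alpha_n)$ by (C2), we get $c_n\le(1-\alpha_n)c_{n-1}+o(\alpha_n)$. Proposition~\ref{Pc} gives $x_{n+1}-x_n=o(\lambda_n)$. Hence, for each $\bar x\in S$,
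\[
\Delta_n:=\|x_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2=o(\lambda_n).
\]

Now sum Lemma~\ref{L2}(b) over $i$. For Algorithm~\ref{alg1} the squared norms telescope to $\Delta_n$. For Algorithm~\ref{alg2} they add up to at most $M\Delta_n$, by convexity of $\|\cdot\|^2$. In both cases
\begin{equation}\label{main}
\sum_{i=1}^MR_n^{(i)}+2\lambda_n\big(\Psi_n-\psi(\bar x)\big)\le o(\lambda_n).
\end{equation}
By Proposition~\ref{Pf}(a), $\{\Psi_n\}$ is bounded below, so \eqref{main} forces $R_n^{(i)}\to0$. Also $w_n^{(i+1)}-T_iy_n^{(i)}\to0$, because $\alpha_n\to0$. Thus the distances between $v_n^{(i)}$, $y_n^{(i)}$, $T_iy_n^{(i)}$ and $w_n^{(i+1)}$ tend to $0$. Each input is either $x_n$ or the output of the preceding agent, so
\begin{equation}\label{close}
y_n^{(i)}-T_iy_n^{(i)}\to0,\qquad y_n^{(i)}-x_n\to0,\qquad w_n^{(i)}-x_n\to0\qquad(i\in I).
\end{equation}

(a). For the first statement, drop the nonnegative terms $R_n^{(i)}$ in \eqref{main} and divide by $2\lambda_n$. The second follows because, under \eqref{B},
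\[
\psi(x_n)-\Psi_n\le\sum_{i=1}^M\langle r_n^{(i)}+\nabla h_i(x_n),\,x_n-y_n^{(i)}\rangle\to0 .
\]

(b). By \eqref{close} it suffices to treat $\{x_n\}$. Let $x_{n_l}\rightharpoonup p$. Then $y_{n_l}^{(i)}\rightharpoonup p$ for every $i$, and $p\in S$ by \eqref{close} and Proposition~\ref{PT}. Weak lower semicontinuity of each $\G_i$ and the first statement of (a) give $\psi(p)\le\liminf_l\Psi_{n_l}\le\psi(\bar x)$ for all $\bar x\in S$. So $p\in\Omega$.

(c). Fixed point sets of nonexpansive mappings on $H$ are convex, so $S$ is convex and $\Omega$ is a single point. The sequences are bounded and, by (b), have no other weak sequential cluster point. They therefore converge weakly to it.
\end{proof}

\section{A counterexample}\label{sec4}

We now show that \eqref{B} cannot be deleted from Theorem~\ref{T}(a). We start from a linear cost whose orbit converges weakly but not strongly. We then add a convex function that vanishes at every proximal point and is unbounded along the iterates. Building such a function from a weakly null sequence of functionals is a standard device (see \cite[Chapter 8]{BV}). The work here lies in fitting it to the orbit.

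\begin{example}[\textbf{Unbounded objective values along a bounded orbit}]
Let $H=\ell^2$ with its usual basis $e_1,e_2,\dots$. Take $M=1$, so that the two algorithms coincide, and drop the index $i$. Put
\[
b_k=2^{-k},\qquad b=\sum_{k\ge1}b_ke_k,\qquad h=0,\qquad u=v_0=x_1=d_1=0,
\]
and let $T$ be the diagonal operator with $Te_k=(1-b_k^2)e_k$. Its diagonal entries lie in $(0,1)$, so $T$ is firmly nonexpansive and $S=\Omega=\{0\}$. The parameters
\[
\lambda_n=n^{-1/4},\qquad\alpha_n=n^{-1/2},\qquad\beta_n=n^{-1},\qquad\theta_n=0
\]
satisfy Condition~\ref{C} with $L_1=1$. (The choice $\theta_n=0$ is allowed in \cite{G} and is used in its experiments.) The iteration becomes
\begin{equation}\label{orbit}
y_n=\prox_{\lambda_nf}(x_n),\qquad x_{n+1}=(1-\lambda_n^2)Ty_n .
\end{equation}
We construct a continuous convex $f:H\to\mathbb R$ for which $\{y_n\}$ is bounded and $\limsup_nf(x_n)=+\infty$.

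\medskip\noindent\textbf{Step 1. A bounded orbit.}
Let $x_n,y_n$ be given by \eqref{orbit} for the linear cost $f_0=-\langle b,\cdot\rangle$. Then $y_n=x_n+\lambda_nb$, and the coordinates $\xi_{n,k}=\langle x_n,e_k\rangle$ satisfy
\[
\xi_{1,k}=0,\qquad \xi_{n+1,k}=(1-\lambda_n^2)(1-b_k^2)(\xi_{n,k}+\lambda_nb_k).
\]
By induction on $n$,
\begin{equation}\label{coord}
0\le\xi_{n,k}\le\min\{b_k/\lambda_n,\ \lambda_n/b_k\}\le1 .
\end{equation}
Indeed, the first bound in the minimum gives $\xi_{n+1,k}\le(1-\lambda_n^4)b_k/\lambda_n\le b_k/\lambda_{n+1}$. The second gives $\xi_{n+1,k}\le(1-\lambda_n^2)(1-b_k^4)\lambda_n/b_k\le\lambda_{n+1}/b_k$, since $1-\lambda_n^2\le n/(n+1)\le\lambda_{n+1}/\lambda_n$.

Summing two geometric series, over $b_k\le\lambda_n$ and over $b_k>\lambda_n$, we get $\|x_n\|^2\le8/3$. Each coordinate tends to $0$ by \eqref{coord}. Hence $\{x_n\}$ and $\{y_n\}$ are bounded and converge weakly to $0$.

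\medskip\noindent\textbf{Step 2. Each coordinate exceeds $1/9$ at some time.}
Fix $k$ and put $N_k=b_k^{-4}$. For $N_k\le n<2N_k$ we have $b_k/2\le\lambda_n\le b_k$. As $b_k\le1/2$, this gives $\xi_{n+1,k}\ge(1-2b_k^2)\xi_{n,k}+b_k^2/4$. Iterating $N_k$ times, we obtain
\begin{equation}\label{low}
\xi_{2N_k,k}\ge\tfrac18\big(1-(1-2b_k^2)^{N_k}\big)\ge\tfrac18\big(1-\exp(-8)\big)>\tfrac19 .
\end{equation}

\medskip\noindent\textbf{Step 3. Separating an iterate from all the proximal points.}
For $k\ge9$ put
\[
a_k=e_k-4b_ke_1,\qquad m_k=\max\Big\{\tfrac1{10},\ \sup_n\langle a_k,y_n\rangle\Big\}.
\]
We claim that there is an index $n_k$ with $\delta_k:=\langle a_k,x_{n_k}\rangle-m_k>0$. If $m_k=1/10$, take $n_k=2N_k$. Then \eqref{coord} and \eqref{low} give $\langle a_k,x_{n_k}\rangle>1/9-4b_k>1/10$. If $m_k>1/10$, the supremum is attained at some index $n_k$, because $\langle a_k,y_n\rangle\to0$. Since $\langle a_k,b\rangle=-b_k$, we then have $\delta_k=\lambda_{n_k}b_k>0$.

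\medskip\noindent\textbf{Step 4. The cost.}
Define
\[
\varphi(x)=\sum_{k\ge9}\frac{k}{\delta_k}\max\{0,\ \langle a_k,x\rangle-m_k\},\qquad f=f_0+\varphi .
\]
We have $a_k\rightharpoonup0$, $\|a_k\|\le2$ and $m_k\ge1/10$. So on any ball of radius $1/40$ all but finitely many terms vanish identically, and $\varphi$ is finite, continuous and convex on $H$. Moreover $\varphi\ge0$, and $\varphi(0)=\varphi(y_n)=0$ for all $n$.

Thus $y_n$ minimizes both $\varphi$ and $f_0+\frac1{2\lambda_n}\|\cdot-x_n\|^2$, and hence their sum. This means that $y_n=\prox_{\lambda_nf}(x_n)$, so $f$ generates the same bounded orbit as $f_0$. Assumptions~\ref{A1} and~\ref{A2} and Condition~\ref{C} all hold with $\psi=f$. However,
\[
\psi(x_{n_k})\ge k-\|b\|\,\|x_{n_k}\|\ge k-1\qquad(k\ge9).
\]
Therefore $\limsup_n\psi(x_n)=+\infty$, while $\min_S\psi=\psi(0)=0$.
\end{example}

The iteration \eqref{orbit} is also an instance of \cite[Algorithm 3.1]{I16}, so \cite[Lemma 3.3(i)]{I16} needs the same qualification. The example does not contradict the main theorem for that algorithm, which concerns only weak cluster points.

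\section*{Conclusions}

Two estimates for a single agent, both drawn from one formula, suffice for the incremental and the parallel method of \cite{G}. They give the optimality of weak cluster points and the weak convergence statement under the original hypotheses. Under the same hypotheses they give the bound on objective values at the proximal points. The bound passes to the iterates under \eqref{B}, and so always in finite dimension, but it can fail at the iterates in $\ell^2$.

\section*{Appendix A. Proofs of the Lemmas in Subsection~\ref{sub2}}

\subsection*{A.1. Proof of Lemma~\ref{L1}}
\begin{proof}
The mappings $T_i$ and $\nabla h_i$ are Lipschitz. So Assumption~\ref{A2} bounds, one after another, $T_iy_n^{(i)}$, $w_n^{(i+1)}$, $x_n$, $v_n^{(i)}$, $z_n^{(i)}$ and $\nabla h_i(z_n^{(i)})$. Since $\beta_n\to0$, there is a constant $K$ with $\|d_{n+1}^{(i)}\|\le K+\frac12\|d_n^{(i)}\|$ for large $n$. Hence $\{d_n^{(i)}\}$ is bounded too.
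\end{proof}

\subsection*{A.2. Proof of Lemma~\ref{L2}}
\begin{proof}
Drop the index $i$, and write $w_n$ for the output $w_n^{(i+1)}$. By Proposition~\ref{Pf}(b), the vector $g_k=d_{k+1}+(z_k-y_k)/\lambda_k$ lies in $\partial f(y_k)$. For both $k=n-1$ and $k=n$,
\begin{equation}\label{key}
\begin{aligned}
y_k+\lambda_ng_k
&=z_k-\lambda_n\nabla h(z_k)+\lambda_n\beta_kd_k+\Big(1-\frac{\lambda_n}{\lambda_k}\Big)(y_k-z_k)\\
&=v_k-\lambda_n\nabla h(v_k)+o(\alpha_n\lambda_n).
\end{aligned}
\end{equation}
The first line substitutes the definitions of $g_k$ and $d_{k+1}$. Its last two terms, and also $z_k-v_k=\theta_k(v_k-v_{k-1})$, are $o(\alpha_n\lambda_n)$ by \eqref{scale} and Lemma~\ref{L1}, since $\theta_k\le\theta_{n-1}$ and $\beta_k\le\beta_{n-1}$. The second line then follows from Proposition~\ref{Ph}(a).

(a). By Proposition~\ref{Pf}(b), $\prox_{\lambda_nf}$ sends the left side of \eqref{key} to $y_k$. This mapping and $T$ are nonexpansive, and $\alpha_k-\alpha_n=o(\alpha_n\lambda_n)$ by \eqref{scale}. So for both values of $k$ we have $w_k=W_n(v_k)+o(\alpha_n\lambda_n)$, where
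\[
W_n(v)=\alpha_nu+(1-\alpha_n)\,T\big(\prox_{\lambda_nf}(v-\lambda_n\nabla h(v))\big).
\]
The mapping $W_n$ is $(1-\alpha_n)$-Lipschitz, and subtracting the two relations proves (a).

(b). Add the inequalities $f(y_n)-f(\bar x)\le\langle g_n,y_n-\bar x\rangle$ and $h(v_n)-h(\bar x)\le\langle\nabla h(v_n),v_n-\bar x\rangle$ to Proposition~\ref{Ph}(b), taken at $v_n$ and $y_n$. This gives
\[
\G(y_n)-\G(\bar x)\le\langle g_n+\nabla h(v_n),\,y_n-\bar x\rangle+\tfrac1{2L}\|v_n-y_n\|^2 .
\]
By \eqref{key} with $k=n$, we have $\lambda_n(g_n+\nabla h(v_n))=v_n-y_n+o(\lambda_n)$. Multiplying the last inequality by $2\lambda_n$ and expanding $2\langle v_n-y_n,y_n-\bar x\rangle$, we get
\[
2\lambda_n\big(\G(y_n)-\G(\bar x)\big)\le\|v_n-\bar x\|^2-\|y_n-\bar x\|^2-\Big(1-\frac{\lambda_n}L\Big)\|v_n-y_n\|^2+o(\lambda_n).
\]
By (C4), $w_n=Ty_n+o(\lambda_n)$. Since $T$ is firmly nonexpansive and $T\bar x=\bar x$, it follows that
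\[
\|y_n-Ty_n\|^2\le\|y_n-\bar x\|^2-\|w_n-\bar x\|^2+o(\lambda_n).
\]
The sum of the last two inequalities gives (b), because $\lambda_n\le L/2$ for large $n$.
\end{proof}

\end{document}
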